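\documentclass[a4paper,reqno]{amsart}
\usepackage[]{geometry}
\usepackage[english]{babel}
\usepackage{amsfonts, amssymb, amsmath}
\usepackage{algorithm, algorithmic}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Kink}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dlo}{\underline{\partial}}
\newcommand{\dup}{\overline{\partial}}
\newcommand{\xtemp}{x^{\mathrm{temp}}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\diam}{diam}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\begin{document}
\title[Lower bounds for subgradient methods]
{Lower bounds for subgradient methods that know the non-differentiability set}
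\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Scagliotti and Colli Franzone proved that a subgradient method attains a dimension-free linear rate on strongly convex objectives with $\ell_1$-regularization, if it handles the coordinate hyperplanes suitably. We study how far this extends to other hyperplanes. We consider $\mu$-strongly convex functions whose gradient is $L$-Lipschitz on each cell of a known arrangement of hyperplanes through the origin, and arbitrary randomized methods that receive complete local information at each query.
Suppose that the normals are linearly independent with condition number at most $\chi$, where $\chi\geq2$ and $L\geq 2\mu$. Then, in the worst case over arrangements and dimensions, the number of queries needed to reach relative accuracy $\eps\leq1/100$ in the function values is of order exactly $\chi\sqrt{L/\mu}\,\log(1/\eps)$.
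If the normals may form two orthonormal bases, or may come from the total variation of a graph of maximum degree four, then for every $L>\mu$ no dimension-free number of queries guarantees any fixed relative accuracy $\eps<1$.
The lower bounds hold in polynomial dimension. They apply also to $g(x)+|Ax|_1$ with $g$ quadratic, provided that the method knows the rows of $A$ only up to scaling, and that its queries stay within a prescribed multiple of the diameter of the initial sublevel set from the starting point.
\end{abstract}

\maketitle

\section*{Introduction}
This paper is concerned with the minimization of a strongly convex function $f:\R^n\to\R$ that is smooth away from finitely many known hyperplanes. The model case is
\begin{equation}\label{eq:model}
f(x)=g(x)+|Ax|_1,
\end{equation}
where $g$ is $\mu$-strongly convex, $\nabla g$ is $L$-Lipschitz continuous, and $A\in\R^{m\times n}$. When $A$ is a multiple of the identity, Scagliotti and Colli Franzone \cite[Theorem~2.1]{SCF23} constructed a subgradient method with constant step-size whose iterates satisfy
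\begin{equation}\label{eq:source_rate}
f(x^k)-\min f\leq\Big(1+\frac\mu L\Big)^{-k}\big(f(x^0)-\min f\big)
\end{equation}
in every dimension. Unlike forward-backward schemes such as \cite{BT09}, their method never separates the two terms of \eqref{eq:model}. It evaluates $f$ and its subgradient of minimal norm, and the only structural information that it uses is the location of the points where $f$ is not differentiable. In their conclusions they propose to treat a general matrix $A$, and they point to the computation of the minimal subgradient as a difficulty. We show that there is another obstruction, which remains when this computation is free.

The lower bounds that we know of do not settle the question. The classical ones for non-smooth problems (see \cite{NY83} and \cite[Section~3.2]{N18}) either restrict the method to the span of the subgradients, or hide the non-differentiability set from it. For piecewise smooth functions with unknown pieces, Zhang and Sra \cite{ZS25} proved linear convergence under quadratic growth, and Lin and Zhang \cite{LZ26} obtained an accelerated method. Their worst-case bounds grow with the number of pieces, which is already $2^n$ for the $\ell_1$-norm.
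The results closest to ours are those of Salim, Condat, Kovalev and Richt\'arik \cite{SCKR22} for affine constraints, and of Zhu, Chen, Zhang and Wen \cite{ZCZW23} for non-smooth terms of the form $h(Ax-b)$; see also \cite{SBBLM17} for the decentralized setting. They give a lower bound of order $\chi\sqrt{L/\mu}\,\log(1/\eps)$, where $\chi$ is the condition number of $A$. However, they concern linear span methods that access $A$ through matrix-vector products, and the factor $\chi$ counts these products. It does not bound the number of evaluations of the objective when the method can compute freely with $A$.

We work with the class of $\mu$-strongly convex functions whose gradient is $L$-Lipschitz on each cell cut out by the rows of $A$. For $A=\Id$, the proof of \eqref{eq:source_rate} goes through on this whole class. We give the method the matrix $A$, unlimited computation, randomness, and the germ of $f$ at each query point. The task is to multiply the initial gap $f(x^0)-\min f$ by at most $\eps$. We prove the following facts.
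\begin{itemize}
\item If the rows of $A$ are independent and $\cond(A)\leq\chi$, then $O(\chi\sqrt{L/\mu}\,\log(2/\eps))$ queries suffice (Theorem~\ref{thm:upper}). For $\chi\geq2$, $L\geq2\mu$ and $\eps\leq1/100$, there are such matrices for which this order is necessary (Theorem~\ref{thm:lower_chi}). In the worst case, therefore, nothing improves on the order obtained by changing variables so that the hyperplanes become the coordinate ones.
\item For every $L>\mu$, every $N$ and every $\eps<1$, there is an orthogonal matrix $Q$ such that $N$ queries do not suffice when the hyperplanes are those of $|x|_1+|Qx|_1$. The same holds for the total variation of a suitable graph of maximum degree four (Theorem~\ref{thm:lower_two}). The dimension is polynomial in $N$.
\end{itemize}
Both lower bounds hold also for the composite objectives $g(x)+|WAx|_1$, with $g$ quadratic and $W$ an unknown positive diagonal matrix. In this case we require that the distance of the queries from $x^0$ is at most a prescribed multiple of the diameter of the initial sublevel set. Some such restriction is necessary (Remark~\ref{rem:necessary}). The method behind \eqref{eq:source_rate} never queries outside that sublevel set.

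The hard objectives contain a chain with geometrically decaying solution, an idea that goes back to \cite{NY83} and \cite[Theorem~2.1.13]{N18}. Such a chain is usually concealed by an unknown rotation, which is not available here because the hyperplanes are public. We conceal it instead among the paths of a layered de Bruijn graph \cite{dB46}. The main new ingredient is a junction, built from a Hadamard matrix, at which the chain can continue in arbitrarily many ways while the normals still form only two orthonormal families.

In Section~\ref{sec:prel} we introduce the function class and the oracle model. In Section~\ref{sec:upper} we prove the upper bound, by means of an accelerated variant of the method of \cite{SCF23}. In Section~\ref{sec:constr} we construct the hard objectives, and in Section~\ref{sec:lower} we deduce the lower bounds.

\section{Preliminary results}\label{sec:prel}
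For a convex function $f:\R^n\to\R$, we denote by $\partial f(x)$ its subdifferential, by $\partial^-f(x)$ the element of $\partial f(x)$ of minimal Euclidean norm, and by $f'(x;d)$ the one-sided derivative in the direction $d$. The map $d\mapsto f'(x;d)$ is the support function of $\partial f(x)$. We write $s_+:=\max\{s,0\}$. If $A$ has linearly independent rows, $\cond(A)$ is the ratio between its largest and its smallest positive singular value.

\begin{defn}\label{def:class}
Let $A\in\R^{m\times n}$ have non-zero rows $a_1,\ldots,a_m$, and set
\[
\Kink_A:=\bigcup_{i=1}^m\{x\in\R^n\mid\langle a_i,x\rangle=0\}.
\]
The \emph{cells} of $A$ are the connected components of $\R^n\setminus\Kink_A$. For $L>\mu>0$, we denote by $\F_A(\mu,L)$ the set of $\mu$-strongly convex functions $f:\R^n\to\R$ whose restriction to each cell is differentiable with $L$-Lipschitz continuous gradient. We put $\kappa:=L/\mu$.
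\end{defn}

\begin{defn}\label{def:method}
A \emph{method with $N$ queries} is given $A,\mu,L$ and a starting point $x^0$. It chooses $N$ points of $\R^n$ one after the other, it receives the germ of $f$ at each of them, and it returns a point $\hat x$. Each choice may depend in an arbitrary way on the previous answers and on a random seed. Given $\eps\in(0,1)$, a run \emph{fails} if
\begin{equation}\label{eq:fail}
f(\hat x)-\min f>\eps\,\big(f(x^0)-\min f\big).
\end{equation}
\end{defn}

Two functions have the same germ at $x$ when they agree in a neighborhood of $x$. Hence a query reveals $f(x)$, the whole set $\partial f(x)$, and all the one-sided derivatives of higher order that exist. The method of Section~\ref{sec:upper} uses only $\partial f(x)$.

When $A=\Id$, the cells are the open orthants. The next lemma describes the subdifferential in this case. We set $\dlo_if(x):=-f'(x;-e_i)$ and $\dup_if(x):=f'(x;e_i)$, so that $\dlo_if(x)\leq\dup_if(x)$.

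\begin{lemma}\label{lem:box}
Let $f\in\F_{\Id}(\mu,L)$. For every closed orthant $C$, let $G_C:C\to\R^n$ be the $L$-Lipschitz extension of the gradient of $f$ from the interior of $C$. Then the following facts hold.
\begin{itemize}
\item[(i)] For $x\in C$, the $i$-th component of $G_C(x)$ is $\dup_if(x)$ if $e_i\in C$, and it is $\dlo_if(x)$ if $-e_i\in C$. If $x_i\neq0$, then $\dlo_if(x)=\dup_if(x)$.
\item[(ii)] For every $x\in\R^n$ we have $\partial f(x)=\prod_{i=1}^n[\dlo_if(x),\dup_if(x)]$.
\item[(iii)] If $x$ and $z$ lie in a common closed orthant, then
\[
f(z)\leq f(x)+f'(x;z-x)+\frac L2|z-x|_2^2.
\]
\end{itemize}
\end{lemma}

\begin{proof}
The estimate $|f(z)-f(x)-\langle G_C(x),z-x\rangle|\leq\frac L2|z-x|_2^2$ holds in the interior of $C$, and by continuity for all $x,z\in C$. Therefore
\begin{equation}\label{eq:dir_der}
f'(x;d)=\langle G_C(x),d\rangle\qquad\mbox{whenever }x+sd\in C\mbox{ for all small }s\geq0,
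\end{equation}
and (iii) follows. In \eqref{eq:dir_der} we can take as $d$ the one of the vectors $\pm e_i$ that lies in $C$, and both of them if $x_i\neq0$. This gives (i). Finally, for arbitrary $x$ and $d$ there is an orthant $C$ as in \eqref{eq:dir_der}, and then (i) yields
\[
f'(x;d)=\sum_{i=1}^n\max\{\dlo_if(x)\,d_i,\ \dup_if(x)\,d_i\}.
\]
This is the support function of the box in (ii).
\end{proof}

\begin{remark}\label{rem:source}
The proof of \cite[Theorem~2.1]{SCF23} uses the form of the objective in two places. The first is \cite[Lemma~1.2]{SCF23}, which follows from (iii), because its hypotheses and (ii) give $f'(x;v)=\langle\partial^-f(x),v\rangle$. The second is a Lipschitz estimate for the components of $\partial^-f$ along the coordinates that do not vanish, which follows from (i). Hence \eqref{eq:source_rate} holds on the whole of $\F_{\Id}(\mu,L)$. This class contains functions that are not the sum of a $C^1$ term and a separable one. An example in $\R^2$ is $\frac12|x|_1^2+\frac12|x|_2^2$, whose first partial derivative jumps by the non-constant amount $2|x_2|$ across $\{x_1=0\}$.
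\end{remark}

\section{Accelerated subgradient method and upper bound}\label{sec:upper}
In this section we obtain the upper bound that Section~\ref{sec:lower} will match. We begin with $A=\Id$. Orthant-wise steps along $-\partial^-f$ were used in \cite{AG07}. From \cite[Algorithm~1]{SCF23} we take the idea of setting to zero the components that are about to change sign, and of evaluating the subdifferential again at the resulting point $y'$. We modify the choice of the second subgradient: we select the element of $\partial f(y')$ that best accounts for the displacement already made. The resulting step can be inserted in Nesterov's accelerated scheme \cite{N83,N18}, as described in Algorithm~\ref{alg:acc}. Each iteration makes two queries, and by Lemma~\ref{lem:box} the projection is computed componentwise.

\begin{algorithm}
\caption{Accelerated subgradient method for $\F_{\Id}(\mu,L)$}
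\label{alg:acc}
\begin{algorithmic}[1]
\small
\STATE $x^0$ starting point, $z^0\gets x^0$, $h\gets1/L$
\FOR{$k=0,1,2,\ldots$}
\STATE $y\gets(kx^k+2z^k)/(k+2)$
\STATE $\xtemp\gets y-h\partial^-f(y)$
\STATE $I\gets\{i\mid y_i\,\xtemp_i\leq0\}$
\STATE $y'_i\gets0$ for $i\in I$, \quad $y'_i\gets y_i$ for $i\notin I$
\STATE $\xi\gets$ Euclidean projection of $(y-y')/h$ onto $\partial f(y')$
\STATE $J\gets\{i\in I\mid y_i(y_i-h\xi_i)\leq0\}$
\STATE $x^{k+1}_i\gets\xtemp_i$ for $i\notin I$, \quad $x^{k+1}_i\gets y_i-h\xi_i$ for $i\in J$, \quad $x^{k+1}_i\gets0$ for $i\in I\setminus J$
\STATE $z^{k+1}\gets z^k-\frac{k+1}2h\,\xi$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:step}
Let $f\in\F_{\Id}(\mu,L)$. At every iteration of Algorithm~\ref{alg:acc} we have
\begin{equation}\label{eq:step}
f(x^{k+1})\leq f(z)+\langle\xi,y-z\rangle-\frac1{2L}|\xi|_2^2\qquad\forall z\in\R^n.
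\end{equation}
\end{lemma}

\begin{proof}
After dividing $f$ by $L$, we may assume that $h=L=1$. We write $x^+:=x^{k+1}$. The points $x^+$ and $y'$ lie in a common closed orthant. If $i\in I$ and $x_i^+>0$, then $y_i>\xi_i$. Since $\xi_i$ is the projection of $y_i$ onto $[\dlo_if(y'),\dup_if(y')]$, this forces $\xi_i=\dup_if(y')$. In the same way, $i\in I$ and $x_i^+<0$ give $\xi_i=\dlo_if(y')$. For $i\notin I$ the interval reduces to the point $\xi_i$. Hence $f'(y';x^+-y')=\langle\xi,x^+-y'\rangle$. Using Lemma~\ref{lem:box}(iii) and the inclusion $\xi\in\partial f(y')$, we get
\[
f(x^+)\leq f(z)+\langle\xi,x^+-z\rangle+\frac12|x^+-y'|_2^2.
\]
It remains to show that $\sum_iE_i\geq0$, where
\[
E_i:=\xi_i(y_i-x_i^+)-\frac12(x_i^+-y_i')^2-\frac12\xi_i^2.
\]
Let $C$ be a closed orthant that contains $y$, and therefore $y'$. The vector $d:=G_C(y)-G_C(y')$ satisfies $|d|_2^2\leq\sum_{i\in I}y_i^2$. There are three cases.

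\noindent\textbf{Case 1.} If $i\notin I$, then $E_i=-\frac12(\partial_i^-f(y)-\xi_i)^2=-\frac12d_i^2$.

\noindent\textbf{Case 2.} If $i\in J$, then $E_i=y_i\xi_i-\frac12y_i^2\geq\frac12y_i^2$.

\noindent\textbf{Case 3.} If $i\in I\setminus J$, then $y_i\neq0$, and by symmetry we may suppose that $y_i>0$. Then $\xi_i<y_i\leq\partial^-_if(y)$. The first inequality gives $\xi_i=\dup_if(y')$, so that $0<y_i-\xi_i\leq d_i$ by Lemma~\ref{lem:box}(i). Consequently $E_i=\frac12y_i^2-\frac12(y_i-\xi_i)^2\geq\frac12y_i^2-\frac12d_i^2$.

Summing over $i$, we obtain $\sum_iE_i\geq\frac12\sum_{i\in I}y_i^2-\frac12|d|_2^2\geq0$.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $A$ have linearly independent rows and $\cond(A)\leq\chi$, and let $\eps\in(0,1)$. There is a deterministic method that evaluates the subdifferential at most
\[
2\,\big\lceil4\chi\sqrt\kappa\big\rceil\,\big\lceil\log_4(1/\eps)\big\rceil
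\]
times and that does not fail on any $f\in\F_A(\mu,L)$, from any starting point.
\end{theorem}

\begin{proof}
Let first $A=\Id$, and let $x^*$ be the minimizer of $f$. We set $\alpha_k:=\frac{k+1}{2L}$ and $\beta_k:=\frac{k(k+1)}{4L}$. Then $\beta_{k+1}=\beta_k+\alpha_k$, $\alpha_k^2\leq\beta_{k+1}/L$, and $\beta_{k+1}y=\beta_kx^k+\alpha_kz^k$ at the $k$-th iteration. We add the inequalities \eqref{eq:step} for $z=x^k$ and $z=x^*$, with weights $\beta_k$ and $\alpha_k$:
\[
\begin{split}
\beta_{k+1}\big(f(x^{k+1})-f(x^*)\big)-\beta_k\big(f(x^k)-f(x^*)\big)
&\leq\alpha_k\langle\xi,z^k-x^*\rangle-\frac{\alpha_k^2}2|\xi|_2^2\\
&=\frac12|z^k-x^*|_2^2-\frac12|z^{k+1}-x^*|_2^2.
\end{split}
\]
Summing and using the strong convexity, for $k\geq1$ we deduce that
\[
f(x^k)-f(x^*)\leq\frac{2L\,|x^0-x^*|_2^2}{k(k+1)}\leq\frac{4\kappa}{k^2}\big(f(x^0)-f(x^*)\big).
\]
Thus $\lceil4\sqrt\kappa\rceil$ iterations divide the gap by at least $4$. It suffices to run $\lceil\log_4(1/\eps)\rceil$ such cycles, each starting from the output of the previous one.

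In the general case, let $s_{\min}$ and $s_{\max}$ be the extreme positive singular values of $A$. We append to the rows of $A$ an orthonormal basis of $\ker A$ multiplied by $s_{\max}$, and we obtain an invertible matrix $\tilde A$ with the same extreme singular values. The function $\tilde f(u):=f(\tilde A^{-1}u)$ belongs to $\F_{\Id}(\mu/s_{\max}^2,L/s_{\min}^2)$, and $\partial\tilde f(u)=\tilde A^{-T}\partial f(\tilde A^{-1}u)$. We conclude by applying the first part to $\tilde f$, for which the ratio of the two constants is at most $\chi^2\kappa$.
\end{proof}

\section{Construction of the hard objectives}\label{sec:constr}
A mechanical picture may help to follow the construction. Consider beads with positions $x_0,\ldots,x_T$, each tied to the origin by a spring, and suppose that a constant force pulls the first one. Consecutive beads are joined by a rope, which becomes taut when $x_t-x_{t+1}$ reaches a slack $b_t>0$. A rope is a non-smooth term of the objective, and it leaves no trace in the germ as long as it is loose. We place the chain along a secret path of a large graph, and we publish the hyperplanes of all the possible ropes. A query of moderate norm can tighten only a small fraction of them, so the method has to discover the path a few steps at a time. Finally, we make the ropes slightly elastic by means of auxiliary variables. This makes the normals linearly independent, and it relates the decay of the solution along the chain to $\cond(A)$.

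We first describe the junctions of the graph.

\begin{defn}\label{def:switch}
A \emph{switch} with parameters $(p,c)$ is a matrix $H$ with rows $H_1,\ldots,H_p$ of unit norm and columns indexed by $0,\ldots,p$, together with sets $S_1,\ldots,S_p\subset\{1,\ldots,p\}$, such that:
\begin{itemize}
\item[(S1)] $H_{i0}=c>0$ and $\sum_{j=0}^pH_{ij}=0$ for every $i$;
\item[(S2)] for every $j\geq1$ we have $2c^2|S_j|=1$, the rows $(H_i)_{i\in S_j}$ are orthonormal and satisfy $H_{ij}=-c$, and
\[
2c\sum_{i\in S_j}H_i=e_0-e_j.
\]
\end{itemize}
\end{defn}

The simplest example is the \emph{difference switch}, given by $H_i=(e_0-e_i)/\sqrt2$, $S_j=\{j\}$ and $c=1/\sqrt2$. Its operator norm grows like $\sqrt p$. The next example has norm one for arbitrarily large $p$.

\begin{lemma}\label{lem:hadamard}
If $p\geq1$ and $p+1$ is a power of $2$, there is a switch with parameters $(p,(p+1)^{-1/2})$ whose rows are orthonormal. We call it the \emph{Hadamard switch}.
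\end{lemma}

\begin{proof}
We identify $\{0,\ldots,p\}$ with a space $\mathbb F_2^a$ through binary expansions, and we set $c:=(p+1)^{-1/2}$. The Sylvester--Hadamard matrix $\bar H_{ij}:=c\,(-1)^{i\cdot j}$ is orthogonal. Let $H$ be obtained by deleting the constant row $i=0$. The other rows are orthogonal to it, so (S1) holds. For $j\neq0$, the set $S_j:=\{i\mid i\cdot j=1\}$ has $(p+1)/2$ elements and does not contain $0$. Moreover $\bar H(e_0-e_j)=2c\sum_{i\in S_j}e_i$, and multiplying by $\bar H^T$ we obtain the identity in (S2).
\end{proof}

For the rest of the section we fix a switch with parameters $(p,c)$, two integers $r,T\geq1$, and real numbers
\begin{equation}\label{eq:params}
\delta\in[0,1],\qquad\Lambda\geq1,\qquad\eta\in(0,1),\qquad K\geq1,\qquad\theta>0\ \mbox{ with }\ \theta^2\geq\frac{4\delta^2}\Lambda.
\end{equation}
We define
\begin{equation}\label{eq:derived}
q:=e^{-\theta},\qquad\lambda_t:=\sum_{s=t+1}^Tq^s\quad(-1\leq t\leq T),\qquad w:=\lambda_{-1},\qquad R:=\frac{36KwT}\eta,
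\end{equation}
and the slacks $b_t:=q^t-q^{t+1}-2\delta^2\lambda_t/\Lambda$ for $0\leq t<T$. We have $\lambda_t\leq q^{t+1}/(1-q)$ and $(1-q)^2/q=4\sinh^2(\theta/2)\geq\theta^2$. Hence \eqref{eq:params} yields
\begin{equation}\label{eq:slack}
\frac12q^t(1-q)\leq b_t\leq q^t(1-q).
\end{equation}
None of these quantities depends on the switch.

\subsection*{The hyperplanes}
Let $V$ be the disjoint union of the \emph{levels} $V_0,\ldots,V_T$. Here $V_t$ is a copy of the set of words over $\{1,\ldots,p\}$ of length $r$ if $t$ is even, and of length $r+1$ if $t$ is odd. For $0\leq t<T$ we partition $V_t\cup V_{t+1}$ into $p^r$ \emph{stars of rank $t$}, one for each word $\alpha$ of length $r$:
\begin{itemize}
\item if $t$ is even, the center is $\alpha\in V_t$ and the $j$-th leaf is the word $\alpha j\in V_{t+1}$;
\item if $t$ is odd, the center is $\alpha\in V_{t+1}$ and the $j$-th leaf is the word $j\alpha\in V_t$.
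\end{itemize}
The stars of even rank are pairwise disjoint, and so are those of odd rank.

The variable is $z=(x,y)$, where $x\in\R^V$, and $y$ consists of one block $y_\sigma\in\R^p$ for each star $\sigma$. If $\delta=0$, we omit $y$ altogether. We denote by $x_\sigma\in\R^{p+1}$ the restriction of $x$ to $\sigma$, with the center in position $0$ and the $j$-th leaf in position $j$. To a star $\sigma$ of rank $t$ we associate the affine functions
\begin{equation}\label{eq:rho}
\rho_{\sigma,i}(z):=(-1)^t\langle H_i,x_\sigma\rangle-\delta y_{\sigma,i}-c\,b_t,\qquad i=1,\ldots,p,
\end{equation}
and we let $A$ be the matrix whose rows are the gradients of all the functions $\rho_{\sigma,i}$.

These functions have a common zero. Indeed, let $\bar z=(\bar x,0)$, where $\bar x$ equals $-\sum_{s<t}b_s$ on $V_t$. By (S1), for every star of rank $t$ we have $(-1)^t\langle H_i,\bar x_\sigma\rangle=cb_t$. Hence, in the variable $z-\bar z$, the hyperplanes $\{\rho_{\sigma,i}=0\}$ form the set $\Kink_A$. We keep the variable $z$, in which the starting point will be $0$, and we leave this translation understood when we refer to Definitions~\ref{def:class} and~\ref{def:method}.

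\subsection*{The objectives}
Let $\Omega$ be the set of the words $\omega=\omega_1\cdots\omega_{T+r}$ with $\omega_1=\cdots=\omega_r=1$. Each $\omega\in\Omega$ determines vertices $v_t\in V_t$, $0\leq t\leq T$, through
\begin{equation}\label{eq:path}
v_{2s}:=\omega_{s+1}\cdots\omega_{s+r},\qquad v_{2s+1}:=\omega_{s+1}\cdots\omega_{s+r+1}.
\end{equation}
The vertex $v_0$ does not depend on $\omega$. For $0\leq t<T$, the vertices $v_t$ and $v_{t+1}$ lie in the same star $\sigma_t$ of rank $t$. The one with even index is its center, and the other is a leaf, say the $j_t$-th. We set
\begin{equation}\label{eq:phi}
\phi_t:=2c\sum_{i\in S_{j_t}}(\rho_{\sigma_t,i})_+,\qquad\ell_t:=2c\sum_{i\in S_{j_t}}\rho_{\sigma_t,i},
\end{equation}
so that $\phi_t\geq(\ell_t)_+$. By (S2), for both parities of $t$ we have
\begin{equation}\label{eq:ell}
\ell_t(z)=x_{v_t}-x_{v_{t+1}}-2c\delta\sum_{i\in S_{j_t}}y_{\sigma_t,i}-b_t.
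\end{equation}
Let $\psi$ equal $1$ on $[0,1]$ and $0$ on $[2,\infty)$, with $\psi(1+s)=1-3s^2+2s^3$ for $s\in[0,1]$, and let $\Psi(z):=\psi(|z|_2/R)$. We define
\begin{equation}\label{eq:objectives}
\begin{gathered}
g_0(z):=\frac12|x|_2^2+\frac\Lambda2|y|_2^2-w\,x_{v_0},\\
f^\circ_\omega:=g_0+w\sum_{t=0}^{T-1}\phi_t,\qquad f_\omega:=g_0+\Psi\,w\sum_{t=0}^{T-1}\phi_t.
\end{gathered}
\end{equation}
We have $g_0\leq f_\omega\leq f^\circ_\omega$, and the three functions vanish at $0$ because $b_t>0$. Moreover, $f_\omega=f_\omega^\circ$ on $\{|z|_2\leq R\}$, and
\begin{equation}\label{eq:sublevel}
\{g_0\leq0\}\subset\{|z-we_{v_0}|_2\leq w\}\subset\{|z|_2<R\}.
\end{equation}
The function $f^\circ_\omega$ is composite. The cut-off in $f_\omega$ makes remote queries useless, and the next lemma shows that it has little effect on the constants.

\begin{lemma}\label{lem:regular}
For every $\omega\in\Omega$ we have $f_\omega\in\F_A(1-\eta,\Lambda+\eta)$.
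\end{lemma}

\begin{proof}
The function $w\sum_t\phi_t$ is the maximum of the affine functions
\[
\ell=2cw\sum_{t=0}^{T-1}\sum_{i\in S'_t}\rho_{\sigma_t,i},\qquad S'_t\subset S_{j_t},
\]
and on each cell it coincides with one of them. Since $\Psi\geq0$, the function $f_\omega$ is the maximum of the functions $g_0+\Psi\ell$, and on each cell it coincides with one of them. The Hessian of $g_0$ has its spectrum in $[1,\Lambda]$, and a maximum of $(1-\eta)$-strongly convex functions is $(1-\eta)$-strongly convex. It therefore suffices to prove that $\nabla(\Psi\ell)$ is $\eta$-Lipschitz continuous.

By (S2), the gradient of $2c\sum_{i\in S'_t}\rho_{\sigma_t,i}$ has norm $2c\sqrt{|S_t'|(1+\delta^2)}\leq2$, so that $|\nabla\ell|_2\leq2wT$. By \eqref{eq:slack} we have $|\ell(0)|\leq w\sum_tb_t\leq w$. Hence $|\ell|\leq5wTR$ on the support of $\Psi$. Since $|\psi'|\leq3/2$ and $|\psi''|\leq6$, the gradient of $\Psi$ is bounded by $3/(2R)$ and is $6/R^2$-Lipschitz continuous. Almost everywhere we thus have
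\[
\|\nabla^2(\Psi\ell)\|\leq|\ell|\,\|\nabla^2\Psi\|+2|\nabla\Psi|_2|\nabla\ell|_2\leq\frac{36wT}R\leq\eta.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:minimizer}
Given $\omega\in\Omega$, let $z^*_\omega=(x^*,y^*)$ be defined by
\[
x^*_{v_t}=q^t\quad(0\leq t\leq T),\qquad y^*_{\sigma_t,i}=\frac{2c\delta\lambda_t}\Lambda\quad(0\leq t<T,\ i\in S_{j_t}),
\]
all the other components being zero. The number $\Delta:=-g_0(z_\omega^*)$ does not depend on $\omega$ and satisfies $0<\Delta\leq w$. If $\delta=0$, then $\Delta\geq w/2$. Both $f_\omega$ and $f_\omega^\circ$ attain their minimum $-\Delta$ at $z^*_\omega$, and
\begin{equation}\label{eq:growth}
f^\circ_\omega(z)+\Delta\geq\frac12|z-z_\omega^*|_2^2\qquad\mbox{for every }z.
\end{equation}
\end{lemma}

\begin{proof}
The only non-zero components of $x^*$ in the star $\sigma_t$ are those at $v_t$ and $v_{t+1}$. For $i\in S_{j_t}$ we have $H_{i0}=c$ and $H_{ij_t}=-c$, and therefore
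\[
\rho_{\sigma_t,i}(z_\omega^*)=c\Big(q^t-q^{t+1}-\frac{2\delta^2\lambda_t}\Lambda-b_t\Big)=0.
\]
Hence every $\phi_t$ and every $\ell_t$ vanishes at $z^*_\omega$, and $f_\omega(z^*_\omega)=f_\omega^\circ(z^*_\omega)=-\Delta$.

Since $0\leq\lambda_t\leq w$, the quadratic function $\mathcal L:=g_0+\sum_{t=0}^{T-1}\lambda_t\ell_t$ satisfies $\mathcal L\leq f^\circ_\omega$. Its gradient vanishes at $z^*_\omega$. Indeed, by \eqref{eq:ell} and the identities $\lambda_{-1}=w$, $\lambda_T=0$, the derivative with respect to $x_{v_t}$ is $q^t-\lambda_{t-1}+\lambda_t=0$. The derivative with respect to $y_{\sigma_t,i}$, $i\in S_{j_t}$, is $\Lambda y^*_{\sigma_t,i}-2c\delta\lambda_t=0$. The other variables appear in $\mathcal L$ only through their squares. As $\mathcal L$ is $1$-strongly convex and $\mathcal L(z^*_\omega)=-\Delta$, we obtain \eqref{eq:growth}.

Taking $z=0$ in \eqref{eq:growth} gives $\Delta>0$. By \eqref{eq:sublevel} we have $f_\omega=f^\circ_\omega$ wherever $f_\omega\leq0$, so the minimum of $f_\omega$ is $-\Delta$ as well. Finally, $\Delta=w-\frac12\sum_{t=0}^Tq^{2t}-\frac{\delta^2}{\Lambda}\sum_{t=0}^{T-1}\lambda_t^2$, which proves the remaining claims.
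\end{proof}

\section{Lower bounds}\label{sec:lower}
We treat the class $\F_A(\mu,L)$ and the composite objectives together, by means of the following notion.

\begin{defn}\label{def:hard}
Let $L>\mu>0$ and $K\geq1$ be fixed. A run of a method on $f$ is \emph{$K$-confined} if all its queries lie within distance $K\diam\{f\leq f(x^0)\}$ from $x^0$. A matrix $A$ is \emph{$(N,\eps)$-hard} if there is a starting point $x^0$ such that, for every method with $N$ queries, both of the following statements hold.
\begin{itemize}
\item[(a)] There is $f\in\F_A(\mu,L)$, whose non-differentiability set is exactly $\Kink_A$, on which the run fails with probability at least $1/2$.
\item[(b)] There is a function $f(x)=g(x)+|WAx|_1$, with $g$ quadratic, $\mu\,\Id\preceq\nabla^2g\preceq L\,\Id$, and $W$ diagonal with positive diagonal entries, on which with probability at least $1/2$ the run fails or is not $K$-confined.
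\end{itemize}
\end{defn}

This property depends on $\mu$ and $L$ only through $\kappa$. It is preserved by orthogonal changes of variables, and by multiplying the rows of $A$ by non-zero numbers.

The first step is to bound the speed at which a method discovers the path. We use the standard device of comparing the true run with a run against truncated objectives; for arguments of this kind in the randomized setting see, e.g., \cite{WS16,CDHS20}. In the notation of Section~\ref{sec:constr}, given $N\geq1$ we set
\[
t_0:=2r(N+1),\qquad\tau:=\frac c4\,q^T(1-q),
\]
and for $\omega\in\Omega$ we define
\[
Z_\omega:=\{z\mid|z|_2>2R\}\cup\{z\mid|x_{v_t}|<\tau\mbox{ for all }t_0\leq t\leq T\}.
\]

\begin{proposition}\label{prop:hiding}
Assume that
\begin{equation}\label{eq:size}
T\geq t_0,\qquad c^2p^r\geq M:=\frac{256\,(N+1)R^2}{q^{2T}(1-q)^2}.
\end{equation}
Then, for every method with $N$ queries, there is $\omega\in\Omega$ such that the output of the method on $f_\omega$ lies in $Z_\omega$ with probability at least $1/2$.
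\end{proposition}

\begin{proof}
It suffices to prove that, for each value of the seed, the output lies in $Z_\omega$ for at least half of the words $\omega\in\Omega$. The statement then follows by averaging over the seed. So we suppose that the method is deterministic, and that $\omega$ is uniformly distributed in $\Omega$. We extend the method arbitrarily, so that it is defined on all sequences of answers.

We say that a point $z$ \emph{touches} a star $\sigma$ if $|z|_2\leq2R$ and $|x_\sigma|_2^2+|y_\sigma|_2^2\geq\tau^2$. Each coordinate belongs to at most two stars, so a point touches at most $8R^2/\tau^2$ of them. If $z$ does not touch $\sigma_t$, then $\Psi\phi_t$ vanishes in a neighborhood of $z$. This is clear if $|z|_2>2R$. Otherwise, \eqref{eq:rho} and \eqref{eq:slack} give
\[
\rho_{\sigma_t,i}(z)<\sqrt2\,\tau-cb_t\leq\sqrt2\,\tau-2\tau<0\qquad\mbox{for every }i.
\]

We now consider an auxiliary run, in which the $k$-th query is answered with the germ of
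\[
f_\omega^{(k)}:=g_0+\Psi\,w\sum_{t=0}^{2kr-2}\phi_t,\qquad k=1,\ldots,N.
\]
Let $z^1,\ldots,z^N$ be its queries, and let $z^{N+1}$ be its output. The function $f^{(k)}_\omega$ is determined by $v_0,\ldots,v_{2kr-1}$, and hence, owing to \eqref{eq:path}, by $\omega_1,\ldots,\omega_{(k+1)r}$. It follows by induction that $z^k$ is a function of $\omega_1,\ldots,\omega_{kr}$, for $k=1,\ldots,N+1$.

If $t\geq2kr-1$, the center of $\sigma_t$ is a vertex $v_{2s}$ with $s\geq kr$. Its $r$ letters are independent, uniformly distributed, and independent of $z^k$. Conditionally on $z^k$, each star of rank $t$ is therefore equal to $\sigma_t$ with probability $p^{-r}$. We sum over the stars touched by $z^k$, and then over $k$. The probability that some $z^k$ touches some $\sigma_t$ with $t\geq2kr-1$ is at most
\[
(N+1)\,\frac{8R^2}{\tau^2p^r}=\frac M{2c^2p^r}\leq\frac12.
\]
Suppose that this event does not occur. Then $f_\omega$ and $f_\omega^{(k)}$ have the same germ at $z^k$ for every $k\leq N$, and by induction the auxiliary run coincides with the run on $f_\omega$. Moreover, $z^{N+1}$ touches none of the stars $\sigma_{t_0-1},\ldots,\sigma_{T-1}$. These contain $v_{t_0},\ldots,v_T$, so $z^{N+1}\in Z_\omega$.
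\end{proof}

The functions $f_\omega$ and $f_\omega^\circ$ are smooth across most of the hyperplanes. A small perturbation remedies this.

\begin{lemma}\label{lem:reduction}
Assume \eqref{eq:size}, and let $0<\eps<\eps'\leq1$. Suppose that
\begin{equation}\label{eq:gap_hyp}
f^\circ_\omega(z)+\Delta\geq\eps'\Delta
\end{equation}
for every $\omega\in\Omega$ and every $z$ with $|x_{v_t}|<\tau$ for $t_0\leq t\leq T$. Then $A$ is $(N,\eps)$-hard for $\kappa=(\Lambda+\eta)/(1-\eta)$, and so is every matrix $A'$ obtained by appending non-zero rows to $A$.
\end{lemma}

\begin{proof}
We first observe that
\begin{equation}\label{eq:gap_Z}
f_\omega(z)+\Delta\geq\eps'\Delta\qquad\forall z\in Z_\omega.
\end{equation}
This is trivial if $f_\omega(z)>0$. Otherwise $|z|_2<R$ by \eqref{eq:sublevel}, and \eqref{eq:gap_hyp} applies.

Let $a_i'$ be the rows of $A'$, and let $\Phi(z):=\sum_i(\pm\langle a'_i,z-\bar z\rangle)_+$, with the signs chosen so that $\Phi(0)=0$. Since $\Omega$ is finite, we can fix $\nu>0$ such that $\nu\Phi(z^*_\omega)<(\eps'-\eps)\Delta$ for every $\omega$. We set
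\[
F_\omega:=f_\omega+\nu\Phi,\qquad F^\circ_\omega:=f^\circ_\omega+\nu\Phi.
\]
The function $\Phi$ is convex, it is affine on each cell of $A'$, and its subdifferential contains a non-trivial segment at every point of $\Kink_{A'}$. By Lemma~\ref{lem:regular}, $F_\omega$ is of the type required in (a). By the identity $s_+=(s+|s|)/2$, $F_\omega^\circ$ is of the type required in (b).

Let $F$ be either of the two functions. Then $F\geq f_\omega$, $F(0)=0$, and $-\Delta\leq\min F<-\Delta+(\eps'-\eps)\Delta$. From \eqref{eq:gap_Z} we get
\[
F(z)-\min F>\eps\Delta\geq\eps\,\big(F(0)-\min F\big)\qquad\forall z\in Z_\omega.
\]
In other words, a run on $F$ that starts at $0$ and ends in $Z_\omega$ fails.

Since $\nu\Phi$ does not depend on $\omega$, a method applied to $F_\omega$ can be regarded as another method applied to $f_\omega$. Proposition~\ref{prop:hiding} thus provides a word $\omega$ for which the output on $F_\omega$ lies in $Z_\omega$ with probability at least $1/2$. This proves (a).

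As for (b), by \eqref{eq:sublevel} the set $\{F^\circ_\omega\leq0\}$ has diameter at most $2w$. The queries of a $K$-confined run on $F_\omega^\circ$ therefore have norm at most $2Kw<R$, and at such points $F^\circ_\omega$ and $F_\omega$ have the same germ. Hence a $K$-confined run on $F_\omega^\circ$ coincides with the run on $F_\omega$ with the same seed, and (b) holds with the same $\omega$.
\end{proof}

We can now prove that Theorem~\ref{thm:upper} is optimal.

\begin{theorem}\label{thm:lower_chi}
Let $\chi\geq2$, $\kappa\geq2$, $K\geq1$ and $\eps\in(0,1/10)$, and let $N\geq1$ be an integer such that
\begin{equation}\label{eq:N_bound}
N+1\leq\frac{\chi\sqrt\kappa}{40}\,\log\frac1{10\eps}.
\end{equation}
Then there is an $(N,\eps)$-hard matrix $A$ with linearly independent rows and $\cond(A)\leq\chi$. Its size is bounded by a polynomial in $\chi$, $\kappa$, $K$ and $1/\eps$.
\end{theorem}

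\begin{remark}
For $\eps\leq1/100$, the right-hand side of \eqref{eq:N_bound} is at least $\frac1{80}\chi\sqrt\kappa\log(1/\eps)$. Since at least one query is always needed, in this range Theorems~\ref{thm:upper} and~\ref{thm:lower_chi} agree up to an absolute constant.
\end{remark}

\begin{proof}
We apply the construction of Section~\ref{sec:constr} with a Hadamard switch, $r=2$, and
\[
\delta^2=\frac2{\chi^2-1},\qquad\eta=\frac13,\qquad\Lambda=\frac{2\kappa-1}3,\qquad\theta=\frac5{\chi\sqrt\kappa},\qquad T=t_0+\Big\lceil\frac1\theta\Big\rceil.
\]
Then $(\Lambda+\eta)/(1-\eta)=\kappa$. Since $\delta^2\leq8/(3\chi^2)<1$ and $\Lambda\geq\kappa/2\geq1$, we have $4\delta^2/\Lambda\leq64/(3\chi^2\kappa)\leq\theta^2$, and \eqref{eq:params} holds. The number $M$ does not depend on the switch, and $c^2p^2=p^2/(p+1)\geq p/2$. We take the smallest $p\geq2M$ such that $p+1$ is a power of $2$, and then \eqref{eq:size} holds.

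\noindent\textbf{Step 1: the condition number.} We have $A=(B,\,-\delta\,\Id)$, where the rows of $B$ are the vectors $\pm H_i$ placed on the stars. The rows of $H$ are orthonormal, and distinct stars whose ranks have the same parity are disjoint. Hence the rows of $B$ form two orthonormal families, and $\|B\|^2\leq2$. It follows that
\[
\delta^2\,\Id\preceq AA^T\preceq(2+\delta^2)\,\Id.
\]
The rows of $A$ are thus independent, and $\cond(A)^2\leq1+2/\delta^2=\chi^2$.

\noindent\textbf{Step 2: the gap.} Since $t_0=4(N+1)$, the assumption \eqref{eq:N_bound} means that $q^{2t_0}\geq10\eps$. Let $z$ satisfy $|x_{v_t}|<\tau$ for $t_0\leq t\leq T$. As $\tau\leq q^t/4$ for these $t$, from \eqref{eq:growth} we deduce that
\[
f_\omega^\circ(z)+\Delta\geq\frac9{32}\sum_{t=t_0}^Tq^{2t}\geq\frac9{32}\,q^{2t_0}\,\frac{1-e^{-2}}{2(1-q)}\geq\frac{0.12\,q^{2t_0}}{1-q}\geq1.2\,\eps\Delta,
\]
where we used $\Delta\leq w\leq1/(1-q)$. Lemma~\ref{lem:reduction} with $\eps'=1.2\,\eps$ shows that $A$ is $(N,\eps)$-hard.

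\noindent\textbf{Step 3: the size.} As $\theta<2$, we have $1-q\geq\theta/3$ and $q^{-2T}\leq e^{6}q^{-2t_0}\leq e^6/(10\eps)$. Moreover $w\leq T+1$ and $T=O(\chi\sqrt\kappa\log(1/\eps))$. Hence $M$ is polynomially bounded, and $p=O(M)$. The number of variables is $O(Tp^3)$.
\end{proof}

If the ropes are inextensible, i.e., if $\delta=0$, then \eqref{eq:params} allows $\theta$ to be arbitrarily small. This leads to our second lower bound.

\begin{theorem}\label{thm:lower_two}
Let $\kappa>1$, $K\geq1$, $\eps\in(0,1)$ and $N\geq1$ be arbitrary. Then there exist
\begin{itemize}
\item[(i)] an orthogonal matrix $Q\in\R^{n\times n}$ such that the matrix $\binom{\Id}{Q}\in\R^{2n\times n}$ is $(N,\eps)$-hard;
\item[(ii)] a graph of maximum degree four whose incidence matrix, with one row $e_u-e_v$ for each edge $\{u,v\}$, is $(N,\eps)$-hard.
\end{itemize}
In both cases the dimension is bounded by a polynomial in $N$, $K$, $1/(1-\eps)$ and $\kappa/(\kappa-1)$.
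\end{theorem}

\begin{proof}
We apply the construction of Section~\ref{sec:constr} with
\[
\delta=0,\qquad\Lambda=1,\qquad\eta=\frac{\kappa-1}{\kappa+1},\qquad T=t_0=2r(N+1),\qquad\theta=\frac{1-\eps}{8T},
\]
and we choose $r$ and the switch below. We have $(\Lambda+\eta)/(1-\eta)=\kappa$.

Let $z$ satisfy $|x_{v_T}|<\tau$. We use $\phi_t\geq\ell_t$, and we observe that the sum of the functions \eqref{eq:ell} telescopes:
\[
f_\omega^\circ(z)\geq-wx_{v_0}+w\sum_{t=0}^{T-1}\ell_t(z)=-w\big(x_{v_T}+1-q^T\big)\geq-2w\theta T=-\frac{1-\eps}4\,w.
\]
Here we used $\tau\leq\theta T$ and $1-q^T\leq\theta T$. Since $w\leq2\Delta$ by Lemma~\ref{lem:minimizer}, the inequality \eqref{eq:gap_hyp} holds with $\eps'=(1+\eps)/2$.

It remains to fulfill \eqref{eq:size}. From $N+1\leq T$, $w\leq2T$, $q^{-2T}\leq2$ and $1-q\geq\theta/2$ we get
\[
M\leq r^7P,\qquad P:=\frac{C\,(N+1)^7K^2}{\eta^2(1-\eps)^2},
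\]
where $C\geq1$ is an absolute constant. The dimension is at most $(T+1)p^{r+1}$.

\noindent\textbf{Case (i).} We take $r=2$ and a Hadamard switch with $p\geq2M$ and $p=O(P)$. As in the previous proof, \eqref{eq:size} holds and the rows of $A$ form two orthonormal families. We complete them to the rows of two orthogonal matrices $Q_1$ and $Q_2$. By Lemma~\ref{lem:reduction}, the matrix $\binom{Q_1}{Q_2}$ is $(N,\eps)$-hard. The change of variables $x\mapsto Q_1x$ gives the claim with $Q=Q_2Q_1^T$.

\noindent\textbf{Case (ii).} We take the difference switch with $p=2$, so that $c^2p^r=2^{r-1}$. Since $r^7=O(2^{r/2})$, there is an integer $r$ with $2^{r-1}\geq r^7P$ and $2^r=O(P^2)$. Then \eqref{eq:size} holds, and Lemma~\ref{lem:reduction} applies. Up to a scaling of its rows, $A$ is the incidence matrix of the graph on $V$ that joins the center of each star to its two leaves. The vertices of the odd levels have degree two, and the maximum degree on the even levels is four.
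\end{proof}

\begin{remark}
Theorem~\ref{thm:lower_two} excludes, for these two families of arrangements, every estimate $f(\hat x)-\min f\leq\gamma\,(f(x^0)-\min f)$ in which $\gamma<1$ depends only on $N$ and $\kappa$. It does not conflict with the classical sublinear estimates for subgradient methods, which involve a bound on the norm of the subgradients.
\end{remark}

\begin{remark}\label{rem:necessary}
In part (b) of Definition~\ref{def:hard} we cannot drop the confinement, nor disclose $W$. Indeed, if $f(x)=g(x)+|WAx|_1$, then $f'(0;d)+f'(0;-d)=2|WAd|_1$ for every $d$. A single query at a point common to all the hyperplanes therefore reveals the whole non-smooth term. With unlimited computation one can then evaluate its proximal map, and the method of \cite{BT09} with restarts needs only $O(\sqrt\kappa\log(2/\eps))$ further queries, whatever $A$ is. In our examples the common points are far from the initial sublevel set. In part (a) the queries are unrestricted.
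\end{remark}

\section*{Conclusions}
We have studied what a subgradient method gains from knowing the hyperplanes along which a strongly convex objective is not differentiable. For the coordinate hyperplanes, this knowledge gives the linear rate of \cite{SCF23} and also the accelerated one, without any splitting of the objective. For independent normals with condition number at most $\chi$, the worst-case number of queries is of order $\chi\sqrt{L/\mu}\,\log(1/\eps)$ when $\chi\geq2$, $L\geq2\mu$ and $\eps\leq1/100$. For two orthonormal bases, and for the total variation of graphs of maximum degree four, no dimension-free analogue of \eqref{eq:source_rate} exists. Consequently, a method with such a guarantee for all the objectives $g(x)+|Ax|_1$ has to know more about the non-smooth term than its non-differentiability set, or has to query far outside the initial sublevel set.

Our lower bounds concern the worst matrix of each family. They leave open the complexity of $\F_A(\mu,L)$ for specific matrices, such as the total variation on a path or on a planar grid. These graphs do not have the rapid branching on which our construction relies.

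\end{document}
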